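# The Price of Drift in Descent with Misaligned Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth convex minimization with an oracle whose mean has cosine at least $\alpha$ with the gradient. Bhaskara et al. (2025) solve this problem with $\tilde O(\epsilon^{-3})$ queries, using a correction step that keeps the iterates bounded. We show that without a correction, the dimension-free worst-case rate of noiseless descent is $T^{-\alpha}$, up to a factor $T^{o(1)}$. The lower bound holds for all nonnegative step sizes at once, including exact line search. Next, if the minimizer has norm at most $R$, then $R/\alpha$ is exactly the query radius needed to converge with a noiseless oracle. Using weight decay as the correction, we reduce the dependence of the query bound on $\alpha$ from $\alpha^{-12}$ to $\alpha^{-2}$. For bounded-variance oracles in high dimension with $\alpha\lesssim1/\log(1/\epsilon)$, the resulting $O(\alpha^{-2}\epsilon^{-3})$ bound is optimal up to a universal constant.

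## 1 Introduction

With exact gradients and a small step size, gradient descent never moves away from a minimizer. This is why its $O(1/T)$ rate on smooth convex functions depends on the initial distance $R$. Preconditioned or compressed gradients often satisfy only an angle condition (Nocedal and Wright, 2006; Demidovich et al., 2023), and such directions can lower the objective while increasing the distance. The standard argument then replaces $R$ by the diameter of a sublevel set, which may be infinite.

Bhaskara et al. (2025) control this drift by confining the iterates to a ball of radius $12R/\alpha$. Their Theorem 4.4 gives
$$\tilde O\Big(\Big(\frac{RH}{\alpha^2\beta}+\frac{LR^2}{\alpha^4}\Big)^3\epsilon^{-3}\Big)$$
queries, in the notation of Section 2, and they ask whether the exponent of $\epsilon$ can be lowered. We determine how much the drift costs and how cheaply it can be removed.

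The closest results concern noiseless gradients with relative error $\sqrt{1-\alpha^2}$ (Polyak, 1987), a special case of misalignment. Vernimmen and Glineur (2025) bound the gradient norm along gradient descent in that model. Tyurin et al. (2026) give a method using $O(LR^2/(\alpha^2\epsilon))$ queries. Vasin and Gasnikov (2026) show that linear-span methods need $\Omega((LR^2/(\alpha^2\epsilon))^\gamma)$ queries, where $\gamma=\pi/(2\pi-2\arccos\alpha)<1$. This rules out full acceleration but is compatible with a $1/T$ rate. Slower rates caused by drift are known for matching pursuit, where the growing quantity is a dictionary norm (DeVore and Temlyakov, 1996; Klusowski and Siegel, 2023). We know of no earlier sharp exponent for the Euclidean angle condition.

**Contributions and Applications.** All results are for convex, $L$-smooth objectives and $\alpha\in(0,1)$.

(I) DESCENT WITHOUT A CORRECTION: With a noiseless oracle, normalized descent has error $O_\alpha(LR^2T^{-\alpha})$. For every $\alpha_0>\alpha$, we construct an instance in dimension $O(\log^2T)$ on which *every* sequence of nonnegative step sizes has error $\Omega(LR^2T^{-\alpha_0})$. Thus any fixed misalignment destroys the $1/T$ rate. The sharp exponent is $\sqrt{1-\delta^2}$ under relative error $\delta$, and $2\sqrt\kappa/(1+\kappa)$ for arbitrarily varying preconditioners of condition number at most $\kappa$.

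(II) THE CORRECTION AND ITS RADIUS: If the oracle has variance at most $\sigma^2$, normalized descent with weight decay uses
$$O\Big(\frac{LR^2}{\alpha^2\epsilon}\Big(1+\frac{\sigma^2R^2}{\beta^2\epsilon^2}\Big)\Big)\tag{1}$$
queries. Without noise it stays in the ball of radius $R/\alpha$. No algorithm whose queries stay in a smaller centered ball can guarantee convergence, even in the plane.

(III) A MATCHING LOWER BOUND: In high dimension, (1) is optimal among all randomized algorithms when $LR^2/\epsilon$ is large and $\alpha\lesssim1/\log(LR^2/\epsilon)$. Hence, under a variance bound, no dimension-free guarantee of the form $\mathrm{poly}(1/\alpha)\,\epsilon^{-3+c}$ with $c>0$ is possible. For $\sigma=0$ and linear-span methods, the lower bound follows from Vasin and Gasnikov (2026). The noise factor and the extension to all algorithms are new.

Bhaskara et al. assume almost surely bounded outputs, although their proof uses this only to bound the variance. Under that stronger assumption, we prove that $\alpha^{-2}$ is optimal but do not settle the exponent of $\epsilon$.

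**Organization.** Sections 3, 4 and 5 prove (I), (II) and (III), respectively. The appendices contain the remaining proofs.

## 2 Notation and Preliminaries

The objective $f:\mathbb R^d\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x_\star$ with $\|x_\star\|\le R$. Norms are Euclidean, $z_+=\max(z,0)$, and $\epsilon\le LR^2$.

*Oracles.* A vector field $\xi$ is *$(\alpha,\beta)$-aligned* if for all $x$,
$$\langle\nabla f(x),\xi(x)\rangle\ge\alpha\|\nabla f(x)\|\|\xi(x)\|\quad\text{and}\quad\|\xi(x)\|\ge\beta\|\nabla f(x)\|.$$
Here $\beta>0$. A query at $x$ returns a fresh random vector $h(x)$ with mean $\xi(x)$ and $\mathbb E\|h(x)-\xi(x)\|^2\le\sigma^2$. Assumption (A2) of Bhaskara et al. also requires that $f$ be $H$-Lipschitz and $\|h(x)\|\le H$, in which case we may take $\sigma=H$.

*Huber function.* Let $\chi(0)=0$ and $\chi'(z)=\min(1,z_+)$. For $D\ge1$, the function $\chi(\|x\|-D)$ is convex, 1-smooth and 1-Lipschitz.

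*Smoothing.* The Moreau envelope of a convex, $G$-Lipschitz function $F_0$ is $F(x)=\min_y\{F_0(y)+\|x-y\|^2/(2\lambda)\}$. It is convex, $G$-Lipschitz and $(1/\lambda)$-smooth. It has the same minimizers and minimum as $F_0$, and $F\ge F_0-\lambda G^2/2$. The minimum defining $F(x)$ is attained at $y=x-\lambda\nabla F(x)$, and $\nabla F(x)\in\partial F_0(y)$.

## 3 Descent Without a Correction

**(B1) Oracle & Assumptions.** The oracle is noiseless and $(\alpha,\beta)$-aligned. An *uncorrected descent* is any sequence
$$x_0=0,\qquad x_{t+1}=x_t-\eta_t\,\xi(x_t),\qquad\eta_t\ge0.$$
The step sizes may be chosen with full knowledge of $f$ and $\xi$. Algorithm 2 of Bhaskara et al. has this form once its correction is deleted.

We begin with the upper bound. Its potential is a product of powers of the distance and the error, as in DeVore and Temlyakov's analysis of the pure greedy algorithm.

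**Theorem 3.1.** *Assume (B1). Take steps of length $\eta=RT^{-(1+\alpha)/2}$, stopping if $\xi(x_t)=0$. Then $f(x_T)-f(x_\star)\le C_\alpha LR^2T^{-\alpha}$, where $C_\alpha$ depends only on $\alpha$.*

*Proof.* If the method stops, it is at a minimizer. Otherwise write $g_t=\nabla f(x_t)$, $u_t=\xi(x_t)/\|\xi(x_t)\|$, $z_t=x_t-x_\star$, and
$$E_t=f(x_t)-f(x_\star)-tL\eta^2/2,\qquad\bar E=LR^2/2,\qquad a=\frac{1-\alpha}{2\alpha}.$$
Smoothness gives $E_0\le\bar E$ and $E_{t+1}\le E_t-\alpha\eta\|g_t\|$. Since $TL\eta^2/2=\bar ET^{-\alpha}$, it suffices to bound $E_T$, and we may assume that all $E_t$ are positive.

Set $\theta_t=\alpha\eta\|g_t\|/E_t$, so that $E_{t+1}\le(1-\theta_t)E_t$. Convexity gives $\langle g_t,z_t\rangle\ge E_t$, and hence $\theta_t\ge\alpha\eta/\|z_t\|$. Alignment gives
$$\Big\langle\frac{g_t}{\|g_t\|},z_t\Big\rangle\langle-u_t,z_t\rangle\le\frac14\Big\langle\frac{g_t}{\|g_t\|}-u_t,z_t\Big\rangle^2\le\frac{1-\alpha}2\|z_t\|^2.$$
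Therefore $\|z_{t+1}\|^2\le(1+2a\theta_t)\|z_t\|^2+\eta^2$. As $(1+2a\theta_t)(1-\theta_t)^{2a}\le1$, induction yields
$$\|z_t\|^2E_t^{2a}\le(R^2+T\eta^2)\bar E^{2a}\le2R^2\bar E^{2a}.$$
Consequently,
$$E_{t+1}^{-a}\ge(1+a\theta_t)E_t^{-a}\ge E_t^{-a}+\frac{a\alpha\eta}{\sqrt2R\bar E^a}.$$
Summing over $t$ gives $E_T\le\bar E\,(2\sqrt2/(1-\alpha))^{1/a}\,T^{-\alpha}$. $\square$

**Overview of Techniques.** For the lower bound, we first build a spiral along which the inequalities above are tight. Long steps could leave the spiral or traverse it quickly, so we add coordinates that record every long step. We use two copies of these coordinates. The steep copy dominates the gradient after a long step, which lets the oracle steer back to the spiral. The shallow copy turns a lower bound on path length into a lower bound on the number of steps.

Fix $\alpha_0\in(\alpha,1)$ and put $\zeta=(\alpha_0-\alpha)/7$. For the rest of this section, constants depend only on $\alpha$ and $\alpha_0$. The spiral is constructed in Appendix A.1.

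**Lemma 3.2.** *There are constants $G\ge1$ and $\delta\in(0,1)$ such that for every $r\ge1$, the following exist in dimension $O(\log^2(6r))$:*

- *a smooth curve $\Gamma$ on $[0,S]$ with unit tangent $\tau$, curvature at most $5$, $\|\Gamma(0)\|=1$ and $\|\Gamma(S)\|=6r$;*
- *a convex, $G$-Lipschitz, $(G/\delta)$-smooth function $\phi\ge0$ with $\phi(0)=0$.*

*Whenever $\|x-\Gamma(s)\|\le\delta$, they satisfy*
$$\phi(x)\ge\tfrac12(6r)^{-2\alpha_0/(1-\alpha_0)},\qquad\langle-\nabla\phi(x),\tau(s)\rangle\ge(\alpha_0-\zeta)\|\nabla\phi(x)\|.$$

Next we define the recording coordinates. Let $M=1+2/\zeta$. Fix an integer $k$ large enough that $\nu=\zeta/(2\sqrt k)$ satisfies $(k-1)\nu\ge1+8/\zeta$. For a slope $\mu>0$, a width $b>0$ and $y\in\mathbb R^k$, put
$$\psi(y)=\sum_{i=1}^k\mu M^{i-1}\,b\,\chi(|y_i|/b),\qquad Y(y)=\sum_{i=1}^k(|y_i|-b)_+.$$
The function $\psi$ is convex, $O(\mu)$-Lipschitz and $O(\mu/b)$-smooth, and $\psi\ge\mu Y$. If $Y(y)>0$, then $\|\nabla\psi(y)\|\ge\mu$ and $\psi(y)\ge\mu b/2$.

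**Lemma 3.3.** *Let $w$ be a nonnegative multiple of $-\nabla\psi(y)$ with $\|w\|\le1$. There is a vector $\tilde w$ with $\|\tilde w-w\|\le\zeta$ such that for all $\eta\ge0$,*
$$Y(y+\eta\tilde w)-Y(y)\ge\max\{-\eta,\ 8\eta/\zeta-2kb\}.$$

*Proof.* Let $I=\{i:|y_i|>b\}$, and let $j$ be its largest element, if it has one. With $\operatorname{sign}(0)=1$, define
$$\tilde w_i=\begin{cases}w_i&i=j,\\ \nu\operatorname{sign}(y_i)&i\in I\setminus\{j\},\\ w_i+\nu\operatorname{sign}(w_i)&i\notin I.\end{cases}$$
For $i\in I$ we have $|w_i|\le M^{i-j}$. Hence $\|\tilde w-w\|\le\nu\sqrt k+1/(M-1)=\zeta$.

Term $j$ of $Y$ decreases by at most $\eta$. Every other term in $I$ increases by $\nu\eta$. Every term outside $I$ starts at zero and ends at no less than $(\nu\eta-2b)_+$. The total change is thus at least $-\eta+(k-1)(\nu\eta-2b)_+$, which implies both bounds. $\square$

The steep copy now forces every successful path to be long.

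**Lemma 3.4.** *There are constants $C$ and $c\in(0,1]$ such that for every $r\ge1$, the following exist in dimension $O(\log^2(6r))$: a convex, $C$-smooth, $C$-Lipschitz function $f_1\ge0$ with $f_1(0)=0$, a point $z_0$ of norm one, and a unit vector field $v_1$. They satisfy:*

1. *$\langle-\nabla f_1,v_1\rangle\ge(\alpha_0-5\zeta)\|\nabla f_1\|$ everywhere.*
2. *If $z_{i+1}=z_i+\eta_iv_1(z_i)$ with $\eta_i\ge0$ and $\sum_{i<t}\eta_i\le r$, then $f_1(z_t)\ge c\,r^{-2\alpha_0/(1-\alpha_0)}$.*

*Proof.* Put $\bar\eta=\min(\delta,\zeta/5)$. Take $\psi$ with $\mu=G/\zeta$ and $b=2\bar\eta/(\zeta k)$, and let $f_1(x,y)=\phi(x)+\psi(y)$ and $z_0=(\Gamma(0),0)$. Write $d_\Gamma(x)$ for the distance from $x$ to the curve, and define
$$\mathcal U=\{(x,y):d_\Gamma(x)\le\delta+\zeta Y(y)/2\}.$$
On $\mathcal U$, either $Y>0$ and $\psi\ge\mu b/2$, or $d_\Gamma\le\delta$ and Lemma 3.2 applies. So $f_1\ge c\,r^{-2\alpha_0/(1-\alpha_0)}$ on $\mathcal U$. In particular, $\nabla f_1\ne0$ there.

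Outside $\mathcal U$, let $v_1$ be the normalized negative gradient, or any unit vector where the gradient vanishes. At $(x,y)\in\mathcal U$, choose a point $\Gamma(s)$ nearest to $x$. Let $n$ be the unit vector from $x$ toward $\Gamma(s)$, with $n=0$ if the two coincide. Set
$$\omega=\frac{\|\nabla\phi(x)\|}{\|\nabla f_1\|},\qquad w=-\frac{\nabla\psi(y)}{\|\nabla f_1\|},\qquad v=(\omega\tau(s)+\zeta n,\ \tilde w),\qquad v_1=\frac v{\|v\|}.$$

The unit vector $(\omega\tau(s),w)$ has cosine at least $\alpha_0-\zeta$ with $-\nabla f_1$. If $Y=0$, this follows from Lemma 3.2. If $Y>0$, then $\omega\le\zeta$ and the cosine is at least $1-2\omega^2$. Since $v$ is within $2\zeta$ of this unit vector, its cosine is at least $(\alpha_0-3\zeta)/(1+2\zeta)\ge\alpha_0-5\zeta$. This proves the first claim.

For the second, it suffices to show that $(x,y)+\eta v\in\mathcal U$ whenever $(x,y)\in\mathcal U$, $\|x\|\le r+1$ and $\eta\ge0$.

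*Case 1:* $\eta\ge\bar\eta$. By Lemma 3.3, $Y$ increases by at least $4\eta/\zeta$. Since $d_\Gamma$ increases by at most $2\eta$, the new point is in $\mathcal U$.

*Case 2:* $\eta<\bar\eta$. We have $\|\Gamma(s)\|\le2\|x\|+1\le6r-1$, so at least one unit of arc length remains after $\Gamma(s)$. Compare the new point with the point of the curve at arc length $\eta\omega$ beyond $\Gamma(s)$. By the curvature bound, the new distance is at most
$$|d_\Gamma(x)-\eta\zeta|+\tfrac52\eta^2\le|d_\Gamma(x)-\eta\zeta|+\eta\zeta/2.$$
If $d_\Gamma(x)<\eta\zeta$, this is at most $\delta$. Otherwise $d_\Gamma$ decreases by at least $\eta\zeta/2$, while $Y$ decreases by at most $\eta$. In both cases the new point is in $\mathcal U$. $\square$

We can now prove the main result.

**Theorem 3.5.** *For $0<\alpha<\alpha_0<1$ there is a constant $c'>0$ with the following property. For all $L,R>0$ and $T\ge2$, there is a convex, $L$-smooth, $LR$-Lipschitz function $f$ in dimension $O(\log^2T)$ with $\|x_\star\|\le R$, and an $(\alpha,1)$-aligned field with $\|\xi\|=\|\nabla f\|$, such that every uncorrected descent satisfies*
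$$\min_{t\le T}f(x_t)-f(x_\star)\ge c'LR^2T^{-\alpha_0}.$$

*Proof.* Apply Lemma 3.4 with $r=(2kT)^{(1-\alpha_0)/2}$. Its lower bound is $\epsilon=c(2kT)^{-\alpha_0}$, and $2kT\epsilon\le r^2$. Take a second copy of $\psi$, now with $\mu=b=\epsilon/r$. Let $f(z,y)=f_1(z)+\psi(y)$, and start at $(z_0,0)$. This function is $O(1)$-smooth and $O(1)$-Lipschitz, and it attains its minimum $0$ at distance one from the start.

Where $\nabla f=0$, put $\xi=0$. Elsewhere put
$$\omega=\frac{\|\nabla f_1\|}{\|\nabla f\|},\qquad w=-\frac{\nabla\psi}{\|\nabla f\|},\qquad v=(\omega v_1,\tilde w),\qquad\xi=-\|\nabla f\|\frac v{\|v\|}.$$
The cosine between $\xi$ and $\nabla f$ is at least $(\alpha_0-6\zeta)/(1+\zeta)\ge\alpha$.

Write the $i$th step as $\eta_iv$ with $\eta_i\ge0$, and fix $t\le T$. If $\sum_{i<t}\eta_i\le r$, then $f_1(z_t)\ge\epsilon$ by Lemma 3.4. Otherwise, summing Lemma 3.3 over the steps gives
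$$Y(y_t)\ge8r/\zeta-2kT\epsilon/r\ge r,$$
so $\psi(y_t)\ge\mu r=\epsilon$. In both cases $f(z_t,y_t)\ge\epsilon$. Translating the start to the origin and rescaling completes the proof. $\square$

These instances satisfy (A2) with $H=LR$ and $\beta=1$. For $\alpha<1/3$, uncorrected descent therefore needs polynomially more than $\epsilon^{-3}$ queries even without noise. Appendix A.2 proves the following consequences.

**Corollary 3.6.**

1. *For each $\alpha$, there is a single smooth convex function on $\ell^2$ that attains its minimum, and an $(\alpha,1)$-aligned field, for which every uncorrected descent has $f(x_T)-f(x_\star)\ge T^{-\alpha-o(1)}$.*
2. *For oracles with $\|\xi-\nabla f\|\le\delta\|\nabla f\|$, where $0<\delta<1$, the optimal dimension-free exponent of uncorrected descent is $\sqrt{1-\delta^2}$.*
3. *For oracles $\xi(x)=A(x)\nabla f(x)$, where $A(x)$ is an arbitrary symmetric positive definite matrix of condition number at most $\kappa$ and $\kappa>1$, that exponent is $2\sqrt\kappa/(1+\kappa)$.*

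## 4 Descent with Weight Decay

**(B2) Oracle & Assumptions.** The oracle has an $(\alpha,\beta)$-aligned mean and variance at most $\sigma^2$. Algorithms know the parameters and have no other access to $f$.

**Algorithm 1** Normalized Descent with Weight Decay.

**Require:** Horizon $T$, batch size $B$.

1. Initialize $x_0\leftarrow0$, $D\leftarrow R/\alpha$, $s\leftarrow\sigma/\sqrt B$.
2. For $t=0,\dots,T-1$:
   - Let $h_t,h_t'$ be independent averages of $B$ queries at $x_t$.
   - $u_t\leftarrow h_t/(\|h_t'\|+s)$, with $0/0=0$.
   - $x_{t+1}\leftarrow(1-\gamma_t)x_t-\gamma_tDu_t$, where $\gamma_t=2/(t+2)$.

**Connection to Frank–Wolfe.** Normalized descent with weight decay is a Frank–Wolfe method on a ball (Jaggi, 2013; Pethick et al., 2025). Enlarging the ball by $1/\alpha$ to offset a weak oracle is familiar from boosting (Hazan and Singh, 2021). We normalize with an independent batch so that $\mathbb Eu_t$ stays parallel to $\xi(x_t)$. As a result, the batch size need not depend on $\alpha$.

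**Lemma 4.1.** *Conditionally on $x_t$, with $g=\nabla f(x_t)$, we have $\langle g,\mathbb Eu_t\rangle\ge\alpha(\|g\|-2s/\beta)$ and $\mathbb E\|u_t\|^2\le4$.*

*Proof.* The case $s=0$ is immediate. Otherwise let $\xi=\xi(x_t)$. Since $\mathbb E\|h_t'\|\le\|\xi\|+s$, independence and Jensen's inequality give
$$\langle g,\mathbb Eu_t\rangle\ge\frac{\alpha\|g\|\|\xi\|}{\|\xi\|+2s}\ge\alpha\Big(\|g\|-\frac{2s}\beta\Big).$$
By independence and the triangle inequality,
$$\mathbb E\|u_t\|^2\le\mathbb E\Big(\frac{\|\xi\|+s}{\|h_t'\|+s}\Big)^2\le\mathbb E\Big(1+\frac{\|h_t'-\xi\|}s\Big)^2\le4.\qquad\square$$

**Theorem 4.2.** *Assume (B2). For $T\ge1$, Algorithm 1 satisfies*
$$\mathbb E[f(x_T)-f(x_\star)]\le\frac{32LR^2}{\alpha^2(T+2)}+\frac{2R\sigma}{\beta\sqrt B}.$$
*In particular, the number of queries in (1) suffices for expected error $\epsilon$. If $\sigma=0$, then $\|x_t\|\le R/\alpha$ for all $t$.*

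*Proof.* Each iterate is a convex combination, with fixed weights, of $0$ and the vectors $-Du_i$. This proves the last claim. It also gives $\mathbb E\|x_t\|^2\le4D^2$, and so $\mathbb E\|Du_t+x_t\|^2\le16D^2$.

By Lemma 4.1 and convexity, conditionally on $x_t$,
$$\langle g,-D\,\mathbb Eu_t-x_t\rangle\le-R\|g\|-\langle g,x_t\rangle+\frac{2Rs}\beta\le f(x_\star)-f(x_t)+\frac{2Rs}\beta.$$
Let $e_t=\mathbb E[f(x_t)-f(x_\star)]-2Rs/\beta$. Smoothness gives $e_{t+1}\le(1-\gamma_t)e_t+8LD^2\gamma_t^2$. Since $\gamma_0=1$, induction yields $e_t\le32LD^2/(t+2)$ for $t\ge1$. The algorithm makes $2BT$ queries, and making each error term at most $\epsilon/2$ gives (1). $\square$

The radius cannot be reduced, however many queries are allowed.

**Theorem 4.3.** *Let $R\le D<R/\alpha$. For every randomized algorithm whose queries have norm at most $D$, there is a noiseless instance on $\mathbb R^2$, satisfying (A2) with $H=LR$ and $\beta=1$, on which its expected error is at least $LR^2(1-\alpha D/R)^2/32$. The output may lie anywhere in $\mathbb R^2$.*

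*Proof.* By scaling, take $L=R=1$. Let $w_\pm=(\alpha,\pm\sqrt{1-\alpha^2})$ and
$$f_\pm(x)=\tfrac12\chi(1-\langle w_\pm,x\rangle)+\tfrac12\chi(\|x\|-D).$$
Each function is convex, 1-smooth and 1-Lipschitz, and attains its minimum $0$ at $w_\pm$. On the ball of radius $D$, the gradient is a nonnegative multiple of $-w_\pm$, so the constant answer $(-1,0)$ is aligned for both functions. Outside the ball, let the oracle return the gradient. The algorithm's output then has the same distribution on both instances.

Put $\theta=1-\alpha D/R$. For any $x$, either $\|x\|-D\ge\theta/2$, or
$$\max_\pm(1-\langle w_\pm,x\rangle)\ge1-\alpha\|x\|\ge\theta/2.$$
Hence $f_++f_-\ge\theta^2/16$ everywhere, and one of the two expected errors is at least $\theta^2/32$. $\square$

## 5 A Matching Lower Bound

We continue to assume (B2), and now allow arbitrary randomized algorithms.

**Overview of Techniques.** We smooth a maximum of affine functions, as in Guzmán and Nemirovski (2015). We reveal its coordinates through a random rotation and rare informative answers, as in Arjevani et al. (2023). The new ingredient is the choice of slopes. They share a component that points to the minimizer and that the oracle omits. Sliding windows of all dyadic lengths keep the visible part of every average of slopes large enough to permit this omission.

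Fix integers $K\ge1$ and $m\ge K^2$, and let $T=2^Km$. For $0\le l\le K$ put $M_l=2^lm$, with weights $c_0=1$ and $c_l=K^{-1/2}$ for $l\ge1$. Take orthonormal vectors $e_*$ and $e_{l,j}$, for $1\le j\le2T$. The *index* of $e_{l,j}$ is $j$, and that of $e_*$ is $2T$. Let $P_t$ project onto the span of the vectors of index at most $t$. For $1\le i\le T$, define
$$a_i=e_*+\sum_{l=0}^K\frac{c_l}{\sqrt{M_l}}\sum_{j=i}^{i+M_l-1}e_{l,j},\qquad F_0(x)=\max\Big\{-1,\ \max_i\Big(\langle a_i,x\rangle-\frac i{2T}\Big)\Big\}.$$
Let $F$ be the Moreau envelope of $F_0$ with $\lambda=2^{-K-3}$. It is $\sqrt3$-Lipschitz, depends only on $P_{2T}x$, and attains its minimum $-1$ at $-e_*$. Its key property is proved in Appendix B.

**Lemma 5.1.** *If $1\le t\le T$ and $x=P_{t-1}x$, then $F(x)+1\ge2/5$ and $\|P_t\nabla F(x)\|\ge1/\sqrt{3m}$.*

**Theorem 5.2.** *Let $\Lambda=LR^2/\epsilon\ge136$, $\alpha\le1/(36\log_2\Lambda)$, $\beta>0$ and $\sigma\ge0$. In sufficiently high dimension, any randomized algorithm with expected error at most $\epsilon$ on all instances of (B2) needs*
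$$N\ge c\,\frac{LR^2}{\alpha^2\epsilon}\Big(1+\frac{\sigma^2R^2}{\beta^2\epsilon^2}\Big)$$
*queries, where $c>0$ is universal. The hard functions are $(24\epsilon/R)$-Lipschitz.*

*Proof.* By scaling, take $R=1$ and $\epsilon=1/8$, so that $L=\Lambda/8$. Let $K$ be the largest integer with $2^{K+3}+1\le L$, and let $m=\lfloor(36\alpha)^{-2}\rfloor$. The hypotheses give $K\ge1$, $m\ge K^2$ and $T=\Theta(\Lambda/\alpha^2)$. Put $D=16\sqrt m$ and
$$f(x)=F(x)+\chi(\|x\|-D).$$
This function is convex, $L$-smooth and 3-Lipschitz, with minimizer $-e_*$.

*The oracle.* For a threshold $\delta>0$, let $t(x)$ be one plus the largest index of a basis vector $e$ with $|\langle e,x\rangle|>\delta$. If there is none, let $t(x)=1$. When $t=t(x)\le T$, define
$$u(x)=\frac{P_t\nabla F(P_{t-1}x)}{\|P_t\nabla F(P_{t-1}x)\|}.$$
Both $F$ and $\nabla F$ are Lipschitz functions of $P_{2T}x$. By Lemma 5.1, we can therefore choose $\delta$, independently of the ambient dimension, so that
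$$t(x)\le T\quad\Longrightarrow\quad\langle u(x),\nabla F(x)\rangle\ge\frac1{2\sqrt m}\quad\text{and}\quad F(x)+1\ge\frac13.\tag{2}$$
Write $\hat x=x/\|x\|$, and set
$$v(x)=\begin{cases}\hat x&\|x\|\ge D+1,\\u(x)+2\hat x&D<\|x\|<D+1,\ t(x)\le T,\\u(x)&\|x\|\le D,\ t(x)\le T,\\\nabla f(x)&\text{otherwise.}\end{cases}$$
For $\|x\|>D$, the inequality $\langle\nabla F(x),x+e_*\rangle\ge0$ gives $\langle\nabla F(x),\hat x\rangle\ge-1/(8\sqrt m)$. Also $\langle u+2\hat x,\hat x\rangle\ge1$. Together with (2), these show that $\langle v,\nabla f\rangle\ge1/(4\sqrt m)$ in each of the first three cases. Since $\|v\|$ and $\|\nabla f\|$ are at most $3$, their cosine is at least $1/(36\sqrt m)\ge\alpha$.

Thus $\xi=3\beta v/\|v\|$, with $\xi=0$ when $v=0$, is $(\alpha,\beta)$-aligned. The oracle tosses a coin and returns $\xi/p$ with probability $p$ and $0$ otherwise, where $1/p=1+\sigma^2/(9\beta^2)$. Its variance is at most $\sigma^2$.

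*Hardness.* Suppose $N\le T/(2p)$, and draw the orthonormal system uniformly at random in $\mathbb R^d$. By Markov's inequality, fewer than $T$ coins succeed with probability at least $1/2$. Fix such a sequence of coins and the algorithm's random seed. Let $s_n$ count the successes among the first $n$ coins, and treat the output as query $N+1$.

Consider a simulated run in which query $n$ is answered as though all its coordinates of index greater than $s_{n-1}$ were zero. Its answer uses only basis vectors of index at most $s_n$. By induction, simulated query $n$ depends only on those of index at most $s_{n-1}$.

Conditionally on these vectors, each remaining basis vector $e$ is uniform on the unit sphere of their orthogonal complement. Let $J=2T(K+1)+1$ be the number of basis vectors. For a simulated query $x$ with $\|x\|<D+1$, Chebyshev's inequality gives
$$\Pr[|\langle e,x\rangle|>\delta]\le\frac{(D+1)^2}{\delta^2(d-J)}.$$
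For large $d$, none of these at most $(N+1)J$ events occurs with probability at least $0.9$. In that case the real and simulated runs agree.

The output then either has norm at least $D+1$ or has $t(x)\le T$. Its error is at least $1/3$, by the Huber term in the first case and by (2) in the second. The expected error is thus at least $\frac12\cdot0.9\cdot\frac13>\frac18$, and the same holds for some fixed orthonormal system. Hence $N>T/(2p)$, which is the stated bound after rescaling. $\square$

If $H\ge24\max(1,\beta)\epsilon/R$, choosing $p=24\beta\epsilon/(HR)$ instead makes the rescaled instance satisfy (A2). The proof then gives $\Omega(LHR^3/(\alpha^2\beta\epsilon^2))$ queries. The factor $\alpha^{-2}$ is therefore also optimal for almost surely bounded oracles.

## 6 Conclusion

Without a correction, the alignment $\alpha$ is itself the exponent of convergence, whatever the step sizes. Weight decay restores the $1/T$ rate at the smallest possible radius. Its sample complexity is optimal for bounded-variance oracles with logarithmically small alignment.

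Several questions remain. Theorems 3.1 and 3.5 differ by a factor $T^{o(1)}$, and neither covers momentum. Theorem 5.2 does not determine the complexity for a fixed $\alpha$ as $\epsilon\to0$, and its cubic term relies on rare large outputs.

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.2

*The curve.* Put
$$p=\sqrt{\frac{1-\alpha_0}{1+\alpha_0}},\quad q=\frac1p,\quad G=\sqrt{1+q^2},\quad S=q\log(6r),\quad n=\lceil S^2\rceil\ge2.$$
Define $u(t)\in\mathbb R^{n+1}$ by
$$u_j(t)=\binom nj^{1/2}\cos^{n-j}(t/\sqrt n)\sin^j(t/\sqrt n),\qquad0\le j\le n.$$
The binomial theorem gives $\langle u(t),u(s)\rangle=\rho(s-t)$, where $\rho(z)=\cos^n(z/\sqrt n)$. Since $\rho''(0)=-1$ and $\rho''''(0)=3-2/n$, the vectors $u$ and $u'$ are orthonormal and $\|u''\|\le2$. For $t\in[0,S]$, set
$$\Gamma(t)=e^{pt}u(t),\qquad g(t)=e^{-qt}\big(u(t)-qu'(t)\big),\qquad V(t)=e^{-(q-p)t}.$$
The endpoints of $\Gamma$ have norms $1$ and $6r$, and its curvature is at most $\|\Gamma''\|/\|\Gamma'\|^2\le5$. We also have $\|g(t)\|=Ge^{-qt}$ and $\|g'\|\le4q\|g\|$. Since $\Gamma'=e^{pt}(pu+u')$, the cosine between $-g(t)$ and $\Gamma'(t)$ is
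$$\frac{q-p}{\sqrt{(1+q^2)(1+p^2)}}=\frac{q-p}{q+p}=\alpha_0.\tag{3}$$

For $s,t\in[0,S]$, write $z=s-t$ and $\vartheta=z/\sqrt n\in[-1,1]$. Then
$$\langle g(t),\Gamma(s)\rangle=V(s)\,e^{qz}\cos^{n-1}\vartheta\,\big(\cos\vartheta-q\sqrt n\sin\vartheta\big).$$
The last factor is at most $e^{-qz}$. Indeed, it is at most $1-qz$ when $z\le0$, and at most $(1-qz)\cos\vartheta$ when $z\ge0$. Using $\cos\vartheta\le e^{-\vartheta^2/2}$, we obtain
$$\langle g(t),\Gamma(s)\rangle\le V(s)\,e^{-(s-t)^2/4},\tag{4}$$
with equality at $t=s$.

*The function.* For $\delta\le1/(8G)$, let
$$\ell_t(x)=\langle g(t),x\rangle-2\delta\|g(t)\|,\qquad\phi_0=\max\Big\{0,\ \max_{t\in[0,S]}\ell_t\Big\}.$$
Let $\phi$ be the Moreau envelope of $\phi_0$ with $\lambda=\delta/G$. It has the stated regularity, and $\phi\ge\phi(0)=0$.

Suppose $\|x-\Gamma(s)\|\le\delta$. The point $y=x-\lambda\nabla\phi(x)$ lies within $2\delta$ of $\Gamma(s)$. By (4) and $\|g(s)\|\le GV(s)$,
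$$\ell_t(y)\le V(s)e^{-(s-t)^2/4}\quad\text{for all }t,\qquad\ell_s(y)\ge(1-4\delta G)V(s).$$
Thus $\phi(x)\ge\phi_0(y)\ge V(S)/2=\frac12(6r)^{-2\alpha_0/(1-\alpha_0)}$.

The same inequalities show that the zero piece is inactive at $y$, and that every active $\ell_t$ has $(s-t)^2\le32\delta G$. The gradient $\nabla\phi(x)$ is a convex combination of the corresponding vectors $g(t)$. Since $\|g'\|\le4q\|g\|$,
$$\|\nabla\phi(x)-g(s)\|\le\big(e^{4q\sqrt{32\delta G}}-1\big)\|g(s)\|.$$
By (3), a sufficiently small $\delta$, depending only on $\alpha_0$ and $\zeta$, gives the required cosine. $\square$

### A.2 Proof of Corollary 3.6

For part 1 and integers $i,j\ge1$, take the instance of Theorem 3.5 with $L=1$, radius $1/(ij)$, horizon $2^j$ and $\alpha_0=\alpha_i:=\alpha+(1-\alpha)2^{-i}$. Each has minimum zero. The squared radii are summable, so the direct sum is a finite, convex, 1-smooth function on $\ell^2$ that attains its minimum.

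The direct sum of the fields is $(\alpha,1)$-aligned, because $\|\xi\|=\|\nabla f\|$ in each block. An uncorrected descent on the sum induces one in every block. Taking $j=\lceil\log_2T\rceil$ gives error at least $c_iT^{-\alpha_i}/\log^2T$ for every $i$, which proves the claim.

For part 2, put $\alpha=\sqrt{1-\delta^2}$. Relative error $\delta$ implies $(\alpha,1-\delta)$-alignment, so Theorem 3.1 applies. Conversely, the field of Theorem 3.5 satisfies $\|\alpha\xi-\nabla f\|^2\le(1-\alpha^2)\|\nabla f\|^2$, and $\alpha\xi$ has the same uncorrected descents as $\xi$.

For part 3, put $\alpha=2\sqrt\kappa/(1+\kappa)$. The Kantorovich inequality states that $\langle g,Ag\rangle\ge\alpha\|g\|\|Ag\|$. The proof of Theorem 3.1 uses only this angle condition and the fact that $\xi=0$ implies $\nabla f=0$, so the upper bound holds.

Conversely, take two nonzero vectors of equal length with cosine at least $\alpha$. In suitable orthonormal coordinates of a plane containing them, they are proportional to $(\cos\varphi,\sin\varphi)$ and $(\sin\varphi,\cos\varphi)$, with $0<\varphi\le\pi/4$ and $\sin2\varphi\ge\alpha$. The matrix $\operatorname{diag}(\tan\varphi,\cot\varphi)$, extended by the identity, maps the first to the second. Its condition number is $\cot^2\varphi\le\kappa$. Hence the field of Theorem 3.5 has the required form. $\square$

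## B Missing Proof in Section 5

*Proof of Lemma 5.1.* For $i\ge t$ we have $\langle a_i,x\rangle=0$. Thus $F_0(x)\ge-1/2$, and $F(x)\ge-1/2-3\lambda/2\ge-3/5$.

Let $g=\nabla F(x)$, which lies in the convex hull of $0,a_1,\dots,a_T$. The inner product
$$\langle a_i,a_j\rangle=1+\sum_{l=0}^Kc_l^2\big(1-|i-j|/M_l\big)_+$$
is $(2/m)$-Lipschitz in $i$, and hence so is $\langle a_i,g\rangle$.

At $y=x-\lambda g$, a piece with $i\ge t$ has value $-\lambda\langle a_i,g\rangle-i/(2T)$. This is strictly decreasing in $i$, because $2\lambda/m=1/(4T)$. At $i=t$ it is at least $-3\lambda-1/2>-1$. Only pieces $1,\dots,t$ can therefore be active at $y$, so $g=\sum_{i\le t}w_ia_i$ for a probability vector $w$.

Let $W_0$ be the total weight of the indices with $t-i<m$. For $l\ge1$, let $W_l$ be the total weight of those with $M_l/2\le t-i<M_l$. These weights sum to one.

The coordinate of $g$ along $e_{0,t}$ is at least $W_0/\sqrt m$. For $l\ge1$, every level-$l$ window counted in $W_l$ contains the interval $[t-M_l/2,t]$. Level $l$ therefore contributes at least $W_l^2/(2K)$ to $\|P_tg\|^2$. By Cauchy–Schwarz,
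$$\|P_tg\|^2\ge\frac{W_0^2}m+\sum_{l=1}^K\frac{W_l^2}{2K}\ge\frac1{m+2K^2}\ge\frac1{3m}.\qquad\square$$
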